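\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathrm T}}

\begin{document}
\title{{\sc A dimension threshold for the control of separators in decomposable graph laws on lattices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether finite penalties on clique intersections can control the separators lying between distant vertices of a random decomposable graph. Suppose the vertices lie in a lattice, edges have bounded length, and deleting an edge lowers the probability by at most a bounded factor. Then, with no Markov assumption, distant vertices are separated by at most one vertex except with exponentially small probability, and in two dimensions they are disconnected with probability tending to one. In three or more dimensions, a clique--separator factorisation law can suppress the empty separator. If the odds for linking neighbouring sites of a cube are at least $\beta$, any two sites are connected with probability $1-O(1/\beta)$, whatever the size of the cube and the potentials of larger sets. We draw consequences for hub models and for posterior distributions.

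\hspace{5mm}

\noindent {\small {\em Some key words:}
arboreal gas, effective resistance, graphical model, hub model, percolation, structural Markov property}
\end{abstract}

\section{Introduction}

A graphical model asserts conditional independence through its separators. A prior on graphs is therefore a statement about which sets of variables are likely to separate which others. Such priors are usually specified by local terms, and to use them with many variables we need to know what those terms imply at long range.

For decomposable graphs, locality has been formalised by the structural Markov property of \citet{byrne-dawid} and its weak form, due to \citet{green-thomas}. Under full support, the weak property holds exactly for the clique--separator factorisation laws, proposed as priors by \citet{bornn-caron}. These laws give each possible separator its own potential, and are closed under conjugate updating. Green and Thomas illustrate their scope with a hub model, in which forbidding certain separators guarantees that all vertices can communicate.

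That guarantee uses infinite potentials. Members of the exponential family have finite ones, and the factors contributed by data are also finite. Can a large finite penalty keep a type of separator from appearing between two given vertices, however far apart they are? In this paper we answer this question, for variables indexed by a lattice, for empty, singleton and hub-free separators. For laws of bounded range with bounded odds, singleton and hub-free separators cannot be suppressed in any dimension, the latter under a local condition on the supply of non-hubs. The empty separator cannot be suppressed in two dimensions. In three or more dimensions it can, by any clique--separator factorisation law that satisfies one inequality on the potentials of sets of at most two vertices.

The closest earlier results concern the arboreal gas, the law on forests with weight $\beta$ per edge. \citet{bchs} proved that its connection probabilities decay at least polynomially in the square lattice. \citet{bch} proved by a renormalisation group analysis that for large $\beta$ it has a giant tree on certain tori of dimension at least three. For that model these papers give finer asymptotics than ours. Our negative results, however, need no product form at all, and our positive result allows cliques and separators of any size, with arbitrary inhomogeneous potentials.

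The connection with forests is exact: we show that the components of a clique--separator factorisation law are those of a mixture of arboreal gases. These live on irregular contractions of the lattice, to which the theorem of \citet{bch} does not apply, so we prove the required estimate directly.

\section{Separators at long range}

\subsection{Notation and terminology}

Our graph terminology is that of \citet{lauritzen}. The vertex set $V$ is finite, cliques are maximal, and separators may be empty. We write $x\con y$ if $x$ and $y$ are in the same component of $\cG$. A \emph{bridge} is an edge lying on no cycle. The \emph{core} $\cG^\circ$ is obtained by deleting all bridges. In a decomposable graph every edge of the core lies in a triangle, and adding or deleting bridges preserves decomposability. Two nested decomposable graphs on $V$ are joined by a monotone sequence of decomposable graphs that differ by single edges \citep[Lemma 2.21]{lauritzen}. On $\mathbb Z^d$, $|\cdot|$ is the maximum norm. Constants $c$ and $C$ may change from line to line.

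A clique--separator factorisation law has density
\begin{equation}\label{csf}
\pi(\cG)\propto\frac{\prod_{A\in\mathcal C}\phi_A}{\prod_{S\in\mathcal S}\psi_S},
\end{equation}
where $\mathcal C$ is the set of cliques and $\mathcal S$ the multiset of separators. We allow $\phi_A=0$ and $\psi_A=\infty$ when $|A|\ge2$, but all other potentials are positive and finite.

Suppose that $\cG$ and $\cG+vw$ are decomposable, and that $S$ is the set of common neighbours of $v$ and $w$. Adding $vw$ creates the clique $S\cup\{v,w\}$ and removes one copy of the separator $S$. Each of $S\cup\{v\}$ and $S\cup\{w\}$ is absorbed if it was a clique, and otherwise gains a copy as a separator \citep{giudici-green}. Thus
\begin{equation}\label{odds}
\pi(\cG+vw)=\pi(\cG)\,\frac{\phi_{S\cup\{v,w\}}\,\psi_S}{\chi_{S\cup\{v\}}\,\chi_{S\cup\{w\}}},
\end{equation}
where $\chi_A=\phi_A$ if $A$ is a clique of $\cG$ and $\chi_A=\psi_A$ otherwise. This requires $\psi_S$ and the denominator to be positive and finite, as they always are when $S=\emptyset$.

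\subsection{Definitions}

\begin{definition} (Tolerance)
Let $\Gamma$ be a graph of permitted edges on $V$, and let $K\ge1$. A law $\pi$ on the decomposable spanning subgraphs of $\Gamma$ is \emph{$K$-tolerant} if $\pi(\cG-e)\ge\pi(\cG)/K$ whenever $\cG$ and $\cG-e$ are both decomposable.
\end{definition}

By (\ref{odds}), the law (\ref{csf}) restricted to subgraphs of $\Gamma$ is $K^4$-tolerant if the potentials of complete subsets of $\Gamma$ lie in $[1/K,K]$. A tolerant law need not have any Markov property.

\begin{definition} (Link odds)
The \emph{link odds} of the law (\ref{csf}) are
$$
\omega_{vw}=\frac{\phi_{\{v,w\}}\,\psi_\emptyset}{\max(\phi_v,\psi_v)\max(\phi_w,\psi_w)} .
$$
\end{definition}

Joining two components by the edge $vw$ multiplies the probability by at least $\omega_{vw}$. To cover sparse priors, in which each vertex has many possible neighbours at small odds, we allow several vertices at each lattice site.

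\begin{definition} (Array)
An \emph{array} of dimension $d$ is a family of disjoint cells $V_z\subseteq V$, $z\in\{1,\ldots,L\}^d$, where $L\ge 2$ and all cells have the same size $m\ge1$. A pair of nearest-neighbour sites $z,z'$ is \emph{$\beta$-strong} if $\omega_{vw}\ge\beta/m$ for all distinct $v,w\in V_z\cup V_{z'}$, and is \emph{$\beta$-weak} otherwise.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{neg}
Let $\Gamma$ have maximum degree $\Delta$, and let $\pi$ be a $K$-tolerant law on its decomposable subgraphs.

(a) There is $c>0$, depending only on $\Delta$ and $K$, such that if $x$ and $y$ are at distance $\ell$ in $\Gamma$ and $s=\lfloor c\ell\rfloor$, then
$$
\pi(x\con y,\text{ and at most $s$ bridges separate $x$ from $y$})\le e^{-s}.
$$

(b) If $V\subset\mathbb Z^2$ and the edges of $\Gamma$ have length at most $R$, there is $C$, depending only on $R$ and $K$, such that
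$$
\pi(x\con y)\le C/\log|x-y|\qquad(|x-y|\ge2).
$$
\end{theorem}

\begin{theorem}\label{pos}
Let $\pi$ be a clique--separator factorisation law on a set $V$ containing an array of dimension $d\ge3$, and let $x,y$ be vertices of the array. If all nearest-neighbour pairs are $\beta$-strong, then
$$
\pi(x\con y)\ge1-C/\beta,
$$
where $C$ depends only on $d$. More generally, suppose the potentials are random and, for every $j$, any $j$ disjoint nearest-neighbour pairs are all $\beta$-weak with probability at most $\varepsilon^j$. Then $E\{\pi(x\con y)\}\ge1-C(1/\beta+\varepsilon)$.
\end{theorem}

\begin{remark}
Theorem \ref{pos} places no restriction on the potentials of sets of three or more vertices, on long edges, or on vertices outside the array. The order $1/\beta$ cannot be improved: take $m=1$, $L=2$ and forests with weight $\beta$ per lattice edge, and let $\beta\to\infty$.
\end{remark}

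\subsection{Tolerant laws}

Part (a) is a counting argument in the manner of the pattern theorem of \citet{kesten}. A bridge can be created at bounded cost, and its position can be read from the resulting graph.

\begin{proof}[Proof of Theorem \ref{neg}(a)]
Let $1\le s\le\ell$, and let $\cG$ belong to the event $\mathcal A$ in the statement. For $0\le j<\ell$, remove from $\cG$ all vertices within $\cG$-distance $j$ of $x$, and let $U_j$ be the component of $y$ in what remains. The set $S_j$ of outside neighbours of $U_j$ lies at distance exactly $j$ from $x$. It is complete. Otherwise two non-adjacent members would be joined by a shortest path through $U_j$ and by a shortest path through vertices at distance less than $j$, and these would form a chordless cycle. So the set $E_j$ of edges between $S_j$ and $U_j$ has at most $\Delta(\Delta+1)$ members. Choose one of them, $e_j$.

For $J=\{j_1<\cdots<j_s\}$, form $\cG_J$ by deleting $E_j\setminus\{e_j\}$ for every $j\in J$. The nested sets $U_{j_1}\supset\cdots\supset U_{j_s}$ divide the component of $x$ into $s+1$ pieces, and the edges between pieces are those of the $E_j$, $j\in J$, which join consecutive pieces. Each piece is connected, because an excursion into $U_j$ can be bypassed within $S_j$. Thus $\cG_J$ is made of induced subgraphs of $\cG$ joined by the bridges $e_j$. It is decomposable, it connects $x$ to $y$, each $e_j$ with $j\in J$ separates them, and $\pi(\cG_J)\ge K^{-Cs}\pi(\cG)$.

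A bridge of $\cG_J$ is either a bridge of $\cG$, or lay in a triangle of $\cG$ and so meets a deleted edge. Hence at most $Cs$ bridges of $\cG_J$ separate $x$ from $y$, and given $\cG_J$ there are at most $2^{Cs}$ possibilities for $\{e_j:j\in J\}$. The deleted edges lie within distance two of these in $\Gamma$, giving at most $2^{Cs}$ further possibilities. These choices determine $(\cG,J)$. Summing over $(\cG,J)$ gives
$$
(\ell/s)^s\,\pi(\mathcal A)\le\binom{\ell}{s}\pi(\mathcal A)\le C_*^s
$$
for some $C_*=C_*(\Delta,K)\ge1$. Take $c=1/(eC_*)$; the case $s=0$ is trivial.
\end{proof}

This argument does not apply to the empty separator, since after a complete cut there is no record of where it was made. We use instead a comparison with uniform spanning trees. Resampling a tree on its own vertex set was used for the arboreal gas by \citet{halberstam-hutchcroft}. Here the tree is not conditionally uniform, and a correlation inequality takes the place of resampling.

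\begin{lemma}\label{elec}
Let $\pi$ be $K$-tolerant. Give the edges of $\Gamma$ unit resistance, contract each component of $\cG^\circ$, and let $\cR$ be the effective resistance between $x$ and $y$. Then $\pi(x\con y\mid\cG^\circ)\le K/(K+\cR)$.
\end{lemma}

\begin{proof}
We may assume $0<\cR<\infty$. The graphs with core $\cG^\circ$ correspond to the forests of the contracted multigraph. Classify these forests by the set $U$ of contracted vertices connected to $x$ or to $y$, and by the set $F_0$ of edges outside $U$. Consider a class in which $x\con y$ is possible. It consists of the spanning trees of $U$, and the spanning forests of $U$ with two components, one containing $x$ and one $y$. By Kirchhoff's formula, the number of the latter divided by the number of the former is the effective resistance within $U$, which is at least $\cR$.

For a set $F$ of edges within $U$, put $g(F)=K^{-|F|}\pi(\cG^\circ\cup F_0\cup F)$ if $F$ is a forest, and $g(F)=0$ otherwise. By tolerance, $g$ is decreasing. A theorem of \citet{feder-mihail} states that, in a uniform spanning tree of a finite connected multigraph, the presence of an edge $e$ is non-positively correlated with every increasing function of the other edges; see also \citet[\S4.2]{lyons-peres}. Apply this to $U$ with an extra edge $e=xy$. Trees containing $e$ correspond to the two-component forests, and trees omitting it to the spanning trees of $U$. So the average of $g$ over the two-component forests is at least its average over the spanning trees.

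Within the class, therefore, the probability of $x\ncon y$ is at least $\cR/K$ times that of $x\con y$. Summing over classes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}(b)]
Let $d_z$ be the largest value of $|w-z|$ for $w$ in the component of $z$ in $\cG^\circ$. No bridge separates such a $w$ from $z$, so part (a) gives $\pi(d_z\ge t)\le Ce^{-ct}$.

Put $r=|x-y|$, and let $h(z)$ be the minimum of $\log\{1+\min(|w-x|,r/2)\}$ over $w$ in the core component of $z$. Then $h(x)=0$, and $h(y)=\log(1+r/2)$ if $d_y\le r/2$. For an edge $zw$ of $\Gamma$, write $a=|z-x|$ and $D=R+d_z+d_w$. Considering separately $D\le(1+a)/2$ and $D>(1+a)/2$ gives
$$
|h(z)-h(w)|\le 6D^2/(1+a).
$$
If $a>r$, the difference vanishes unless $D>a/2$. It follows that $\sum_{zw\in\Gamma}\{h(z)-h(w)\}^2$ has expectation at most $C\log r$. By Dirichlet's principle, $1/\cR$ is at most this sum divided by $\{h(y)-h(x)\}^2$. Lemma \ref{elec} now gives
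$$
\pi(x\con y)\le\pi(d_y>r/2)+\frac{CK\log r}{\log^2(1+r/2)}. \qedhere
$$
\end{proof}

\subsection{Clique--separator factorisation laws as mixtures of forests}

For non-negative weights $W$ on pairs of vertices, let $P_W$ give each forest $F$ on $V$ the probability $Z(W)^{-1}\prod_{e\in F}W_e$. Given the core, the bridges under (\ref{csf}) have a law of this kind, on the contracted graph, if $\phi_v=\psi_v$ for all $v$. In general they interact, but auxiliary variables remove the interaction at the cost of a factor of at most four, whatever the degrees.

\begin{lemma}\label{mix}
Let $\cG$ have the law (\ref{csf}), and put
$$
W_{vw}=\frac{\phi_{\{v,w\}}\,\psi_\emptyset}{\max(\phi_v,2\psi_v)\max(\phi_w,2\psi_w)}\ \ge\ \omega_{vw}/4 .
$$
There is a random spanning subgraph $\cG_0$ of $\cG$ with the following property. Given $\cG_0$, the set $F$ of remaining edges has probability proportional to $\prod_{e\in F}W_e$, over all sets of pairs that form a forest when the components of $\cG_0$ are contracted.
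\end{lemma}

\begin{proof}
Let $k_v$ be the number of bridges at $v$. Put $r_v=\phi_v/\psi_v$ if $v$ is isolated in $\cG^\circ$, and $r_v=1$ otherwise. Adding the bridges to the core one at a time in (\ref{odds}) gives, for some $\Theta\ge0$,
$$
\pi(\cG)=\Theta(\cG^\circ)\prod_{\text{bridges }vw}\frac{\phi_{\{v,w\}}\psi_\emptyset}{\psi_v\psi_w}\prod_{v:\,k_v=0}r_v .
$$
Set $\lambda_v=1/\max(2,\phi_v/\psi_v)$ and $\gamma_v(j)=(1-\lambda_v)^j+(r_v-1)(-\lambda_v)^j$. Then $\gamma_v(0)=r_v>0$, and $\gamma_v(j)\ge0$ for $j\ge1$ because $(1-\lambda_v)/\lambda_v\ge\max(1,|r_v-1|)$. By the binomial theorem,
$$
\sum_{j=0}^k\binom kj\gamma_v(j)\lambda_v^{k-j}=\begin{cases}r_v,&k=0,\\ 1,&k\ge1.\end{cases}
$$

Given $\cG$, let each vertex $v$ independently mark a subset of its bridges, a subset of size $j$ having probability proportional to $\gamma_v(j)\lambda_v^{k_v-j}$. Let $\cG_0$ consist of the core and the bridges marked by at least one end. In the joint density of $\cG$ and the marks, an unmarked bridge $vw$ contributes exactly $\lambda_v\lambda_w\phi_{\{v,w\}}\psi_\emptyset/(\psi_v\psi_w)=W_{vw}$. All other factors depend only on $\cG_0$ and the marks. The sets that can be added to $\cG_0$ as bridges are exactly the forests of its contraction, and adding them does not change the core.
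\end{proof}

Now let $W^{(t)}_e=W_e+1/t+t\,1(e\in\cG_0)$. As $t\to\infty$, $P_{W^{(t)}}$ concentrates on forests containing a spanning tree of each component of $\cG_0$, and the law of the other edges converges to that in Lemma \ref{mix}. By bounded convergence,
\begin{equation}\label{limit}
\pi(x\con y)=\lim_{t\to\infty}E\{P_{W^{(t)}}(x\con y)\},\qquad W^{(t)}\ge\omega/4 .
\end{equation}
We therefore need an estimate for forests with positive weights that uses only lower bounds on some of those weights.

\subsection{A random precision matrix}

Let all $W_{ij}$ be positive. Let $H$ be a random positive definite matrix indexed by $V$, with fixed off-diagonal entries $-W_{ij}$, whose diagonal has density proportional to
\begin{equation}\label{dens}
(\det H)^{1/2}\exp(-\one\T H\one/2).
\end{equation}
We first identify the integral $I(W)$ of (\ref{dens}). Fix $o\in V$ and $t_o=0$. \citet[equation (1.5) and Corollary 2.14]{bchs} prove that
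$$
Z(W)=\int\exp\Big[-\sum_{\{i,j\}}W_{ij}\{\cosh(t_i-t_j)-1\}\Big]D(t)^{3/2}\prod_{i\ne o}\frac{dt_i}{(2\pi)^{1/2}},
$$
where $D(t)$ is $\exp(-2\sum_i t_i)$ times the determinant of the Laplacian with weights $W_{ij}e^{t_i+t_j}$, with row and column $o$ removed.

Following \citet{stz}, put $H_{ii}=\sum_{j\neq i}W_{ij}e^{t_j-t_i}+\gamma1(i=o)$ with $\gamma>0$. This is a bijection onto the positive definite matrices with the given off-diagonal entries, whose inverse is determined by $H(e^{t_i})_{i\in V}=\gamma\one_{\{o\}}$. Its Jacobian is $D(t)$, while $\det H=\gamma D(t)$ and $\one\T H\one=\gamma+2\sum W_{ij}\{\cosh(t_i-t_j)-1\}$. Integrating over $\gamma$ gives
\begin{equation}\label{integral}
I(W)=(2\pi)^{|V|/2}Z(W).
\end{equation}

For non-empty $A\subseteq V$, write $H^A=\{(H^{-1})_{AA}\}^{-1}$ for the Schur complement, and $-W^A_{ij}$ for its off-diagonal entries. The next lemma rests on closure under conditioning, which is known for the analogous family with exponent $-1/2$ \citep{sabot-zeng,letac-wesolowski}.

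\begin{lemma}\label{schur}
We have $E\exp(\one\T H^A\one/4)\le3^{|A|}$. For $x\ne y$ and $A=\{x,y\}$, we have $P_W(x\ncon y)=E\{1/(1+W^A_{xy})\}$.
\end{lemma}

\begin{proof}
Put $B=V\setminus A$, so that $H^A=H_{AA}-H_{AB}H_{BB}^{-1}H_{BA}$. A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse, so $W^A_{ij}\ge W_{ij}>0$. Also $\det H=\det H_{BB}\det H^A$, and $\one\T H\one-\one\T H^A\one$ does not involve $H_{AA}$. Hence, given $H_{BB}$, the matrix $H^A$ has the law (\ref{dens}) with weights $W^A$. Scaling it by two and using (\ref{integral}),
$$
E\{\exp(\one\T H^A\one/4)\mid H_{BB}\}=2^{3|A|/2}\,Z(W^A/2)/Z(W^A)\le3^{|A|}.
$$

For $A=\{x,y\}$, the same decomposition writes $I(W)$ as the integral of $1+W^A_{xy}$ against a measure on $H_{BB}$ that does not involve $W_{xy}$. Since $\partial W^A_{xy}/\partial W_{xy}=1$, we obtain $\partial\log I/\partial W_{xy}=E\{1/(1+W^A_{xy})\}$. Finally, $\partial\log Z/\partial W_{xy}=P_W(x\ncon y)$, because $xy$ can be added to a forest exactly when $x\ncon y$.
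\end{proof}

\subsection{Induction on scales}\label{scales}

In this subsection the array has dimension three, and $W$ is a random family of positive weights. Strong and weak pairs are defined with $W$ in place of $\omega$, and we assume that any $j$ disjoint pairs are all weak with probability at most $\varepsilon^j$. Given $W$, draw $H$ from (\ref{dens}). Fix distinct vertices $x,y$ of the array, and let $u=H^{-1}\one_{\{x\}}$, which has positive entries. For $D\subseteq V$ and $f:V\to\mathbb R$ put
$$
\cE_D(f)=\beta^{-1}\sum_{\{i,j\}\subseteq D}W_{ij}u_iu_j(f_i-f_j)^2 .
$$
If $h_i=u_if_i$, direct expansion gives
\begin{equation}\label{ground}
h\T Hh=\beta\cE_V(f)+u_xf_x^2 .
\end{equation}

The plan is to show alternately that $u$ varies little at one scale, and that the network with conductances $W_{ij}u_iu_j$ conducts well at the next. This alternation is the idea of \citet{dsz} for a related model. Their argument uses identities that are unavailable for forests, as \citet{bch} point out; Lemma \ref{schur} is our substitute.

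Let $\delta>0$ be a small absolute constant, fixed below. A \emph{test} is a pair $(D,A)$ with $\emptyset\ne A\subseteq D\subseteq V$. It \emph{passes} if some $f$ has $f_i=1/u_i$ on $A$ and $\cE_D(f)\le\delta|A|$. Suppose tests $(D_j,A_j)$ with disjoint regions $D_j$ all fail, and let $A=\bigcup A_j$. Then (\ref{ground}) gives
$$
\one\T H^A\one=\min\{h\T Hh:h_A=\one\}\ge\beta\delta|A|.
$$
By Lemma \ref{schur} and Markov's inequality,
\begin{equation}\label{tests}
\pr(\text{all these tests fail}\mid W)\le q^{|A|},\qquad q=3e^{-\beta\delta/4}.
\end{equation}
Our aim is a bound of order $1/\beta+\varepsilon$, so we may assume that $p_0=\varepsilon+q$ is smaller than any prescribed absolute constant.

Put $M_k=1000\cdot4^k$ and $n_k=1000\cdot2^k$. Partition $\{1,\ldots,L\}$ into singletons, called $0$-intervals. While there are at least $2M_k$ intervals of level $k$, group them consecutively into at least two $(k+1)$-intervals, each containing between $M_k$ and $2M_k$ of them. Let $T$ be the last level.

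A \emph{$k$-box} is a product of three $k$-intervals, identified with the union of its cells. A \emph{$k$-bond} is the union of two $k$-boxes that share a face. A \emph{$k$-region} is a $(k+1)$-bond if $k<T$, and the whole array if $k=T$. It contains at most $\ell_k=16M_k^3$ boxes of level $k$.

For a $0$-box put $A(B)=B$. The $k$-boxes within a $(k+1)$-box $B$ are its \emph{children}, indexed by triples of positive integers. Let $A(B)$ be the union of $A(b)$ over the children $b$ with indices $(s,s,s)$, $s\le n_k$. For a $k$-box, then, $|A(B)|=N_k=m\prod_{j<k}n_j$. Let $u_B$ be the lower median of $u$ over $A(B)$.

\begin{definition} (Good bonds)
A $k$-region $D$ is \emph{regular} if the test $(D,A(b)\cup A(b'))$ passes for all distinct $k$-boxes $b,b'$ in $D$. A $0$-bond $D$ is \emph{good} if its sites form a strong pair and $(D,D)$ passes. A $(k+1)$-bond is \emph{good} if it is regular and does not contain two disjoint bad $k$-bonds, where \emph{bad} means not good. A box is \emph{good} if it is one half of a good bond.
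\end{definition}

\begin{lemma}\label{prob}
There are numbers $p_k\ge q^{N_k}$ with $\sum_k\ell_k^2p_k\le Cp_0$ such that each $k$-bond is bad with probability at most $p_k$.
\end{lemma}

\begin{proof}
Define $p_{k+1}=10\ell_k^2p_k^2$. Since $N_k\ge2^k$ and $\sum_k2^{-k}\log(10\ell_k^2)<\infty$, we have $q^{N_k}\le p_0^{2^k}\le p_k\le(Cp_0)^{2^k}$. This gives the bound on the sum.

We prove a stronger claim by induction on $k$. Take $j$ bonds of level $k$ and any tests $(D_i,A_i)$, with all the bonds and regions $D_i$ disjoint. Then the probability that the bonds are all bad and the tests all fail is at most $p_k^j\prod_iq^{|A_i|}$.

For $k=0$, each bad bond is weak or fails its own test; sum over these alternatives and use (\ref{tests}). A bad $(k+1)$-bond either fails one of at most $\ell_k^2$ tests with $|A|=2N_k$, or contains one of at most $9\ell_k^2$ pairs of disjoint $k$-bonds with both members bad. Summing over these alternatives and applying the claim at level $k$ gives a factor $\ell_k^2q^{2N_k}+9\ell_k^2p_k^2\le p_{k+1}$ for each bond.
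\end{proof}

The next lemma is deterministic. Put $\rho_0=1000/m$ and $\rho_{k+1}=1000\rho_k/M_k$. Then
\begin{equation}\label{decay}
\rho_kN_k=1000^{k+1}2^{-k(k-1)/2},
\end{equation}
which decreases faster than any exponential. Define $\kappa_0=2$ and
$$
\kappa_{k+1}^{1/2}=\kappa_k^{1/2}+(3\cdot4^{k+1}\ell_k\rho_kN_{k+1})^{1/2}.
$$
By (\ref{decay}), $\kappa=\sup_k\kappa_k$ is a finite absolute constant. We write $\mu f$ for the mean of $f$ under $\mu$.

\begin{lemma}\label{det}
If $\delta$ is small enough, each good $k$-box $B$ carries a probability measure $\mu_B$ and a set $A^*(B)\subseteq A(B)$, with $|A^*(B)|\ge0.9N_k$, such that the following hold for all $f$.

(i) For $i\in A^*(B)$ we have $u_i\le2^{k+1}u_B$, and $\sum_{i\in A^*(B)}u_i^2(f_i-\mu_Bf)^2\le\kappa_k\cE_B(f)$.

(ii) If $B\cup B'$ is a good $k$-bond, then $u_B^2(\mu_Bf-\mu_{B'}f)^2\le\rho_k\cE_{B\cup B'}(f)$.

(iii) Let distinct $k$-boxes $b,b'$ be joined by a path of good $k$-bonds, with union $P$, inside a regular $k$-region. Then $u_b$ and $u_{b'}$ are within a factor $1.1$ of each other, at least $0.8N_k$ points $i\in A(b)$ have $u_i$ within a factor $1.1$ of $u_b$, and
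\begin{equation}\label{path}
u_b^2(\mu_bf-\mu_{b'}f)^2\le3\ell_k\rho_k\cE_P(f).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Parts (i) and (ii) at level $0$.} If $B\cup B'$ is good, its test gives
$$
\sum_{\{i,j\}\subseteq B\cup B'}\frac{(u_i-u_j)^2}{u_iu_j}\le2\delta m^2,
$$
so at most $220\delta m^2$ pairs have values of $u$ differing by more than a factor $1.1$. Let $A^*(B)$ contain those $i\in B$ with $u_i$ within a factor $1.1$ of $u_B$. Every other $i\in B$ belongs to at least $m/2$ such pairs. There would also be at least $m^2/4$ such pairs if $u_B$ and $u_{B'}$ differed by more than that factor. For small $\delta$, therefore, $|A^*(B)|\ge0.95m$, and $u_B$ and $u_{B'}$ are within a factor $1.1$.

Let $\mu_B$ be uniform on $A^*(B)$, and recall that $W_{ij}/\beta\ge1/m$ on $B\cup B'$. Writing a variance as a sum over pairs gives (i), and Jensen's inequality over $A^*(B)\times A^*(B')$ gives (ii).

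\emph{Parts (i) and (ii) imply (iii) at the same level.} We may take the path $b=b_0,\ldots,b_j=b'$ to be self-avoiding, and use induction on $j$. Thus $u_{b_0},\ldots,u_{b_{j-1}}$ are within a factor $1.1$ of $u_b$. Each pair of vertices lies in at most two bonds of the path, so (ii) and the Cauchy--Schwarz inequality give (\ref{path}).

Regularity of the region $D$ supplies $f$ with $f=1/u$ on $A(b)\cup A(b')$ and $\cE_D(f)\le2\delta N_k$. By (i),
$$
\sum_{i\in A^*(b)}(1-u_i\,\mu_bf)^2\le2\kappa\delta N_k .
$$
For small $\delta$, at least $0.8N_k$ points of $A(b)$ therefore satisfy $|1-u_i\,\mu_bf|\le0.01$. This condition confines $u_i$ to an interval, so the median satisfies $|1-u_b\,\mu_bf|\le0.01$. The same holds for $b'$. By (\ref{decay}) and (\ref{path}),
$$
u_b|\mu_bf-\mu_{b'}f|\le(6\delta\ell_k\rho_kN_k)^{1/2}\le0.01
$$
for small $\delta$, uniformly in $k$. Hence $u_b/u_{b'}$ lies between $0.98/1.01$ and $1.02/0.99$, and (iii) follows.

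\emph{Passage to level $k+1$.} Let $B$ be a good $(k+1)$-box, and let $D=B\cup B'$ be any good bond containing it. The bad $k$-bonds in $D$ all meet each other, so their boxes use at most four indices in each direction. Call a child of $B$ \emph{free} if none of its three indices is used, in the corresponding direction, by a bad bond contained in $B$. The free children form a product set depending only on $B$. They are good, and are joined to each other within $B$ by axis-parallel paths of good bonds.

Let $\mu_B$ be the average of $\mu_b$ over the free children. Let $A^*(B)$ be the union of $A^*(b)$ over those free children that contribute to $A(B)$. At most $12$ of the $n_k$ contributing children are lost, and $0.95\prod_{j\ge0}(1-12/n_j)>0.9$, so $A^*(B)$ has the required size.

Suppose $B$ and $B'$ are adjacent in the first direction. Independently and uniformly, choose free children $(s_1,s_2,s_3)$ of $B$ and $(s_1',s_2',s_3')$ of $B'$, and indices $t_2,t_3$ in the second and third directions not used by any bad bond in $D$. Join the two children by the straight segments
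$$
(s_1,s_2,s_3)\to(s_1,t_2,s_3)\to(s_1,t_2,t_3)\to(s_1',t_2,t_3)\to(s_1',s_2',t_3)\to(s_1',s_2',s_3').
$$
All bonds on this path are good, by the choice of $s_1$, $t_2$ and $s_1'$. Its length is at most $12M_k$. Along each segment two independent uniform indices are held fixed, so the expected number of uses of any bond is at most $5/(M_k-4)^2$. This is where three dimensions are needed.

By (iii), the values $u_b$ for all boxes on all these paths are within a factor $1.1$ of one another. More than half the points of $A(B)$ have $u_i$ within a factor $1.21$ of each of these values, so the same is true of $u_B$. Each pair of vertices lies in at most six $k$-bonds. The Jensen and Cauchy--Schwarz inequalities, with (ii) at level $k$, now give
$$
u_B^2(\mu_Bf-\mu_{B'}f)^2\le1.21^2\cdot12M_k\cdot\frac{5}{(M_k-4)^2}\cdot6\rho_k\,\cE_D(f)\le\rho_{k+1}\cE_D(f),
$$
which is (ii). Averaging (\ref{path}) over paths inside $B$, we also have, for every free child $b$,
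\begin{equation}\label{child}
u_b\le2u_B,\qquad u_b^2(\mu_bf-\mu_Bf)^2\le3\ell_k\rho_k\cE_B(f).
\end{equation}
The first inequality gives $u_i\le2^{k+2}u_B$ on $A^*(B)$. For $i\in A^*(b)$, write $f_i-\mu_Bf=(f_i-\mu_bf)+(\mu_bf-\mu_Bf)$. With weights $u_i^2$, the squares of the first terms sum over $A^*(B)$ to at most $\kappa_k\cE_B(f)$, and those of the second to at most $3\cdot4^{k+1}\ell_k\rho_kN_{k+1}\cE_B(f)$. Minkowski's inequality gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Any two sites are joined by at most $\lceil d/3\rceil$ steps, each within a three-dimensional coordinate subarray, so we may take $d=3$. By (\ref{limit}), with $\beta/4$ in place of $\beta$, it is enough to prove $E\{P_W(x\ncon y)\}\le C(1/\beta+\varepsilon)$ in the setting of this subsection.

For $z\in\{x,y\}$ let $B_k(z)$ be the $k$-box containing $z$, and let $B_{T+1}(z)$ be the whole array. Let $\Omega$ be the event that, for both choices of $z$:
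\begin{itemize}
\item all $k$-bonds in $B_{k+1}(z)$ are good for $0\le k\le T$, and the whole array is regular;
\item the test $(B_0(z),\{z,i\})$ passes for at least half of the points $i\in B_0(z)$;
\item the test $(V,\{x,y\})$ passes.
\end{itemize}
By Lemma \ref{prob}, (\ref{tests}) and Markov's inequality, $\pr(\Omega^c)\le Cp_0$. We work on $\Omega$.

Write $B=B_0(z)$. Retaining only the pairs that join $z$ to $A^*(B)$ gives
\begin{equation}\label{single}
u_zu_B(f_z-\mu_Bf)^2\le2\cE_B(f).
\end{equation}
For some $i\in A^*(B)$ the test $(B,\{z,i\})$ passes. For its function $f$, Lemma \ref{det}(i) gives $|1-u_i\,\mu_Bf|\le0.01$, so $u_B\,\mu_Bf\ge0.9$. If $u_z>2u_B$, the left side of (\ref{single}) would be at least $2(0.9-0.5)^2$, while the right side is at most $4\delta$. Hence $u_z\le2u_B$, and $u_z^2(f_z-\mu_Bf)^2\le4\cE_B(f)$ for every $f$.

For $k<T$, the box $B_{k+1}(z)$ is good and all its children are free. We may therefore apply (\ref{child}) along $B_0(z),\ldots,B_T(z)$, and then (\ref{path}) between $B_T(z)$ and $B_T(x)$ if they differ. With $\mu=\mu_{B_T(x)}$, this gives
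\begin{equation}\label{chain}
u_z|f_z-\mu f|\le\Big\{2+\sum_{k\ge0}2^{k+1}(3\ell_k\rho_k)^{1/2}\Big\}\cE_V(f)^{1/2}\le C_1\cE_V(f)^{1/2},
\end{equation}
where $C_1$ is an absolute constant not depending on $\delta$. Applied to the function from the test $(V,\{x,y\})$, this shows that $|1-u_z\,\mu f|\le1/3$ for both $z$, if $\delta$ is small. Thus $1/2\le u_x/u_y\le2$, and (\ref{chain}) yields
$$
u_xu_y(f_x-f_y)^2\le5C_1^2\,\cE_V(f)\quad\text{for all }f .
$$

Let $A=\{x,y\}$. By (\ref{ground}), the minimum of $\beta\cE_V(f)$ subject to $f_x=0$ and $f_y=1$ is $H^A_{yy}u_y^2$. This equals $W^A_{xy}u_xu_y$, since $H^Au_A=\one_{\{x\}}$. Therefore $W^A_{xy}\ge\beta/(5C_1^2)$ on $\Omega$, and Lemma \ref{schur} gives
$$
E\{P_W(x\ncon y)\}\le5C_1^2/\beta+Cp_0\le C(1/\beta+\varepsilon).\qedhere
$$
\end{proof}

\section{Some implications for priors and posteriors}

\subsection{Edge-penalising priors}

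The threshold is already visible in the most familiar priors.

\begin{example}
Take $V=\{1,\ldots,N\}^d$, permit edges of length at most $R$, where $1\le R<N$, and give a decomposable graph with $j$ edges probability proportional to $\theta^j$. The case $\theta=1$ is the uniform law. If $d=2$, Theorem \ref{neg}(b) shows that for every fixed $\theta$ and $R$ the fraction of vertices in the largest component tends to zero in probability as $N\to\infty$.

If $d=3$, the link odds of permitted edges equal $\theta$. Use cubical cells of side $a=\lfloor(R+1)/2\rfloor$, so that $\beta=\theta a^3$. The largest arrays that fit into the eight corners of $V$ cover it and share a vertex. Theorem \ref{pos} then gives $\pi(x\con y)\ge1-C/(\theta R^3)$ for all $x$, $y$ and $N$.
\end{example}

\subsection{Hub models}

In the model of \citet{green-thomas}, two vertices communicate if they are joined by a path whose interior vertices are all hubs. Communication is enforced by setting $\psi_S=\infty$ when $S$ contains no hub. With bounded degrees, a finite penalty cannot take the place of this infinite one.

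\begin{corollary}
Let $\Gamma$ have maximum degree $\Delta$, and suppose that any two hubs adjacent in $\Gamma$ have a common neighbour that is not a hub. Let $\pi$ be the law (\ref{csf}) on the decomposable subgraphs of $\Gamma$, with potentials in $[1/K,K]$. Then vertices at distance $\ell$ in $\Gamma$ communicate with probability at most $Ce^{-c\ell}$, where $c,C>0$ depend only on $\Delta$ and $K$.
\end{corollary}

\begin{proof}
By Theorem \ref{neg}(a), we need consider only the event $\mathcal A$ that $x$ and $y$ communicate and are separated by more than $\lfloor c\ell\rfloor$ bridges. All but two of these bridges join hubs. For large $\ell$ we can select $s=\lceil c'\ell\rceil$ of them, for some $c'>0$, and assign to them distinct non-hub common neighbours in $\Gamma$, other than $x$ and $y$.

For any $j$ of the selected bridges, isolate their assigned vertices, and then subdivide each bridge by its assigned vertex. The new graph is decomposable and, by (\ref{odds}), has at least $C^{-j}$ times the original probability. The inserted vertices are precisely the non-hubs that separate $x$ from $y$, so the original graph and the chosen bridges can be recovered in at most $C^j$ ways. Thus $\binom sj\pi(\mathcal A)\le C^{j}$. Take $j=\lfloor s/(eC)\rfloor$.
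\end{proof}

\subsection{Posterior distributions}

Suppose we have $n$ independent observations of a binary vector $X=(X_v)_{v\in V}$. Use the hyper-Dirichlet priors of \citet{dawid-lauritzen}, with parameter $\alpha2^{-|A|}$ in each cell of the table for $A$. The marginal likelihood of $\cG$ is then $\prod_{A\in\mathcal C}\lambda_A/\prod_{S\in\mathcal S}\lambda_S$, where $\lambda_A$ is the marginal probability of the data on $A$.

\begin{corollary}
(a) Let $V\subset\mathbb Z^2$, and let the prior be $K$-tolerant with edges of length at most $R$. For every data set and $|x-y|\ge2$, the posterior probability that $x\con y$ is at most $C/\log|x-y|$, where $C$ depends only on $n$, $\alpha$, $K$ and $R$.

(b) Let $V=\{1,\ldots,L\}^3$, and let the prior be of the form (\ref{csf}), with link odds at least $\omega_0>0$ between nearest neighbours. Suppose that nearest neighbours have mutual information at least $\iota>0$ under the sampling distribution. Suppose also that, for any $j$ disjoint nearest-neighbour pairs $e$ and functions $|g_e|\le1$, the sum $Y=\sum_eg_e(X_e)$ satisfies $E\exp\{t(Y-EY)\}\le\exp(\sigma^2t^2j)$ for all $t$. Then the expected posterior probability that $x\con y$ is at least $1-Ce^{-cn}$, where $c,C>0$ depend only on $\alpha$, $\omega_0$, $\iota$ and $\sigma$.
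\end{corollary}

\begin{proof}
For (a), the Bayes factor for adding an edge is $\lambda_{S\cup\{v,w\}}\lambda_S/(\lambda_{S\cup\{v\}}\lambda_{S\cup\{w\}})$. This is bounded in terms of $n$, $\alpha$ and $R$, so the posterior is tolerant.

For (b), the posterior has potentials $\phi_A\lambda_A$ and $\psi_A\lambda_A$, and hence link odds $\omega_{vw}\lambda_{\{v,w\}}/(\lambda_v\lambda_w)$. By Stirling's formula these are at least $\omega_0(n+1)^{-C}\exp(n\hat I_{vw})$ for nearest neighbours, where $\hat I_{vw}$ is the empirical mutual information. By uniform continuity, there is $\eta=\eta(\iota)>0$ such that $\hat I_{vw}\ge\iota/2$ unless one of the four cell frequencies is in error by at least $\eta$.

Put $\beta=\omega_0(n+1)^{-C}e^{n\iota/2}$. For $j$ disjoint pairs, sum over the choice of a cell and a sign for each, and apply Chernoff's bound. This shows that all are $\beta$-weak with probability at most $\varepsilon^j$, where $\varepsilon=8\exp\{-n\eta^2/(4\sigma^2)\}$. Now apply Theorem \ref{pos} with $m=1$.
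\end{proof}

Under the conditions of (a), with a fixed sample size, the posterior declares sufficiently distant variables exactly independent with high probability, even if they agree in every observation. Under those of (b), a sample size that does not grow with the number of variables suffices to keep any given pair connected.

\section{Weakening the assumptions}

Theorem \ref{neg} fails without tolerance. The uniform spanning tree of a planar grid is a limit of laws (\ref{csf}) as $\psi_\emptyset\to\infty$, and it connects every pair of vertices. We do not claim that the logarithmic rate in part (b) is sharp.

In Theorem \ref{pos}, the factorisation is used only through Lemma \ref{mix}, and there only through (\ref{odds}) with $S=\emptyset$. The theorem therefore remains true if (\ref{csf}) is multiplied by any non-negative function of the core and renormalised. We have not determined whether it holds under the bare assumption that joining two components by a lattice edge multiplies the probability by at least $\beta$.

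\end{document}
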